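\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Density without Determinacy\\ and a Lognormal Threshold for Quadratic Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Henrion's regularized moment-SOS hierarchy rests on the $L^2(\mu)$ density of a quadratic module in the cone of nonnegative polynomials, which holds when $\mu$ satisfies Carleman's determinacy condition. We ask how heavy the tails of $\mu$ may be when the semialgebraic set is compact but the module is not Archimedean. We show that determinacy is not needed and that the relevant scale is lognormal. For any description of a compact set there is $\gamma>0$ such that each strictly positive polynomial, perturbed by $e^{-\gamma d^2}(1+x^Tx)^d$, has a Putinar certificate of degree $2d$ for large $d$. For the classical non-Archimedean module of Jacobi and Prestel we find the exact constants. Under the lognormal measure with parameters $\sigma_1,\sigma_2$, this module is dense if $\sigma_1\sigma_2<\pi/2$ and closed if $\sigma_1\sigma_2>\pi/2$. The supremum of the admissible $\gamma$ is $16G/\pi$, where $G$ is Catalan's constant. Both constants come from a Monge-Amp\`ere inequality for the logarithms of pseudo-moments.
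\end{abstract}

Given $g_1,\ldots,g_m\in\R[x]$, with $x\in\R^n$ and $g_0:=1$, let
\[
K:=\{x\in\R^n: g_1(x)\ge0,\ldots,g_m(x)\ge0\},\qquad
Q_d:=\Big\{\sum_{j=0}^m s_jg_j:\ s_j\in\Sigma,\ \deg(s_jg_j)\le2d\Big\},
\]
where $\Sigma$ denotes the sums of squares (SOS). The union $Q$ of the cones $Q_d$ is the \emph{quadratic module} of $g$. It lies in the cone $P(K)$ of polynomials nonnegative on $K$. Put
\[
\theta(x):=1+x^Tx .
\]
The module is \emph{Archimedean} if it contains $R-\theta$ for some number $R$, and it then contains every polynomial strictly positive on $K$ \cite{P93}. Compactness of $K$ is not sufficient for this. The standard counterexample, due to Jacobi and Prestel \cite{JP01}, \cite[Ex.~6.3.1]{PD01}, is
\begin{equation}\label{eq:jp}
g=\big(x_1-\tfrac12,\ x_2-\tfrac12,\ 1-x_1x_2\big).
\end{equation}

Without the Archimedean property one can still approximate. The known general results go through the \emph{Carleman condition}, a growth bound on moments which implies determinacy. Lasserre used it to show that nonnegative polynomials become SOS, or enter $Q$, after small perturbations whose terms of degree $2d$ have weight $1/d!$ or $1/(2d)!$ \cite{L06,L13}, see also \cite{LN07}. An effective version for $K=\R^n$ is in \cite{KMS26}. Henrion \cite[Thm.~5]{H25} proved that $Q$ and $P(K)$ have the same closure in $L^2(\mu)$ if $\mu$ satisfies the Carleman condition. He built on this a regularized moment-SOS hierarchy, and observed that it converges very quickly on example \eqref{eq:jp}. The optimal degree bounds recently announced in \cite{B26} concern Archimedean modules and preorderings, so they do not cover this situation.

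The question of this paper is how far the density theorem of \cite{H25} extends beyond the Carleman condition when $K$ is compact. That condition allows moments of order $d$ to grow roughly like $e^{d\log d}$. We show that growth like $e^{cd^2}$ is allowed when $c$ is small, and that density can fail when $c$ is large. This is the growth of the lognormal distribution, the classical example of an indeterminate measure.

The paper is organized as follows. Section~\ref{sec:max} gives a maximum principle for pseudo-moments. In Section~\ref{sec:compact} we deduce a Positivstellensatz with perturbation $e^{-\gamma d^2}\theta^d$ for every description of a compact set (Theorem~\ref{thm:compact}), with consequences for density and for the moment problem. The rest of the paper treats example \eqref{eq:jp} exactly. Sections~\ref{sec:cert} and \ref{sec:pseudo} construct certificates and pseudo-moments from the same theta series. In Section~\ref{sec:variance} we prove that $Q$ switches from dense to closed at $\sigma_1\sigma_2=\pi/2$ (Theorem~\ref{thm:variance}). In Section~\ref{sec:exact} we prove that, for light-tailed $\mu$, a polynomial strictly positive on $K$ either belongs to $Q$ or is at distance $\exp(-(16G/\pi+o(1))d^2)$ from $Q_d$ (Theorem~\ref{thm:exact}). Section~\ref{sec:hier} applies this to the regularized hierarchy.

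\section{A Maximum Principle}\label{sec:max}

Throughout, $\mu$ is a positive Borel measure with finite moments. We write $Q_d^*$ for the linear functionals on $\R[x]_{2d}$ that are nonnegative on $Q_d$, and $Q^*=Q_\infty^*$ for those on $\R[x]$ that are nonnegative on $Q$. They satisfy the Cauchy-Schwarz inequality $\ell(pq)^2\le\ell(p^2)\ell(q^2)$. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients. For a vector $u$, $|u|$ is its $1$-norm and $\|u\|$ its Euclidean norm, and $\one:=(1,\ldots,1)$. A symmetric matrix $S$ is identified with the form $S(v):=v^TSv$.

\begin{lemma}\label{lem:unit}
If $h\in\R[x]_{2d}$, then $\|h\|_1\theta^d-h\in\Sigma$.
\end{lemma}

\begin{proof}
A monomial of degree at most $2d$ is $x^{\alpha+\beta}$ with $|\alpha|,|\beta|\le d$, and
$2(\theta^d\pm x^{\alpha+\beta})=(\theta^d-x^{2\alpha})+(\theta^d-x^{2\beta})+(x^\alpha\pm x^\beta)^2\in\Sigma$.
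\end{proof}

\begin{definition}
The \emph{Archimedean exponent} $\gamma(g)\in[0,\infty]$ is the supremum of the numbers $\gamma>0$ for which there exists $R$ such that
\begin{equation}\label{eq:exponent}
R-\theta+e^{-\gamma d^2}\theta^d\in Q_d\quad\text{for all large } d.
\end{equation}
It is zero if there is no such $\gamma$.
\end{definition}

To bound $\gamma(g)$ from below, fix nonconstant polynomials $f_1,\ldots,f_r\in1+Q$ such that $1+\sum_jf_j^2-\theta\in\Sigma$. We call $f$ a \emph{test family} and write $f^u:=\prod_jf_j^{u_j}$. Observe that $f_j^2-1=(f_j-1)^2+2(f_j-1)\in Q$. Hence, for $\ell\in Q_d^*$, the number $\ell(f^{2u})\ge0$ is nondecreasing in each $u_j$, as long as $d-\deg f^u$ exceeds a fixed constant.

\begin{definition}\label{def:sub}
A positive definite form $S$ on $\R^r$ is \emph{subcritical} if there are positive integers $\rho,d_0,C$ with the following property. Let $d\in\N$, $\ell\in Q_d^*$ and $u\in\N^r$ satisfy $\min_ju_j\ge\rho$, $\deg f^u\le d-d_0$ and $\ell(f^{2u})>0$. If $\xi\in\R^r$ is such that
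\begin{equation}\label{eq:touch}
\ell(f^{2(u+v)})\le\ell(f^{2u})\,e^{\xi^Tv+S(v)}\qquad\forall v\in\Z^r\cap[-\rho,\rho]^r,
\end{equation}
then $\xi_1+\cdots+\xi_r\le C$.
\end{definition}

Thus a paraboloid with subcritical quadratic part can touch $u\mapsto\log\ell(f^{2u})$ from above only with a bounded slope. We always take $d_0$ large enough for \eqref{eq:touch} to be defined. The property persists when the three constants are increased.

\begin{lemma}\label{lem:max}
Let $0<\tau<1$ and $\Delta:=\{z\in\R^r:\sum_j|z_j|\deg f_j\le\tau\}$. Let $\Psi$ be smooth near $\Delta$ and even in each variable, with $\Psi(0)=0$. Suppose that for each $z\in\Delta$ there is a subcritical $S$ with $0\prec\frac12\nabla^2\Psi(z)\prec S$. Then $\gamma(g)\ge\min_{\partial\Delta}\Psi$.
\end{lemma}

\begin{proof}
By compactness there are finitely many subcritical forms such that, on each subset of $\Delta$ of small enough diameter, one of them dominates $\frac12\nabla^2\Psi$. Choose $\rho,d_0,C$ valid for all of them. There is also $c>0$ with $\nabla^2\Psi\succeq cI$ on $\Delta$. By evenness $\nabla\Psi(0)=0$, so $\Psi\ge0$.

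Let $0<\gamma<\min_{\partial\Delta}\Psi$, let $d$ be large and $\ell\in Q_d^*$. The constants below depend on neither $d$ nor $\ell$. On the finite set $\mathcal U:=\{u\in\Z^r\cap d\Delta:\min_ju_j\ge-\rho\}$ define
\[
y(u):=\ell(f^{2(u+\rho\one)}),\qquad\psi(u):=d^2\Psi(u/d).
\]
Since $\deg f^{u+\rho\one}\le\tau d+O(1)$, the degree restrictions above hold on $\mathcal U$. We claim that
\begin{equation}\label{eq:claim}
y(0)\le R_0\,\ell(1)+\tfrac1{2r}e^{-\gamma d^2}\ell(\theta^d)
\end{equation}
for a constant $R_0\geq 0$. We may assume $y(0)>0$. Let $u$ maximize $ye^{-\psi}$ on $\mathcal U$, so that $y(0)\le y(u)e^{-\psi(u)}$. Replacing $u_j$ by $|u_j|$ preserves $\psi$ and does not decrease $y$, so we may assume $u\in\N^r$.

\emph{Case 1: $u+[-\rho,\rho]^r\not\subset d\Delta$.} Then $\psi(u)\ge d^2\min_{\partial\Delta}\Psi-O(d)$. Lemma~\ref{lem:unit} gives $y(u)\le e^{O(d)}\ell(\theta^d)$, and \eqref{eq:claim} follows.

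\emph{Case 2: $u+[-\rho,\rho]^r\subset d\Delta$.} By maximality and Taylor's formula, \eqref{eq:touch} holds at the point $u+\rho\one$, with $\xi=\nabla\psi(u)$ and one of our subcritical forms. Hence $\sum_j\xi_j\le C$. Evenness and convexity give $\xi_j\ge0$, so
\[
c\|u\|^2\le\xi^Tu\le C\|u\|.
\]
Thus $u$ is bounded, the point $u':=2u+\rho\one$ lies in $\mathcal U$, and $e^{\psi(u')}\le R_0$ for a constant $R_0$. Cauchy-Schwarz and maximality give $y(u)^2\le\ell(1)y(u')\le R_0\ell(1)y(u)$, and \eqref{eq:claim} follows again.

Now $\ell(\theta)\le\ell(1)+\sum_j\ell(f_j^2)\le\ell(1)+ry(0)$. With $R:=1+rR_0$, the polynomial $R-\theta+\frac12e^{-\gamma d^2}\theta^d$ is therefore nonnegative on $Q_d^*$, so it lies in the closure of $Q_d$. By Lemma~\ref{lem:unit}, adding $\frac12e^{-\gamma d^2}\theta^d$ brings it into $Q_d$.
\end{proof}

Touching by paraboloids is borrowed from the theory of viscosity solutions \cite{CIL92}.

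\section{Density on Compact Sets}\label{sec:compact}

We use two classical theorems on a polynomial $p$ strictly positive on $K$. If $K$ is compact, then $p$ is a finite sum of finite products of elements of $Q$ (Schm\"udgen \cite{S91}). If $Q$ is Archimedean, then $p\in Q$ (Putinar \cite{P93}).

A functional in $Q^*$ need not be nonnegative on such products. The next proof shows that, at a point where a flat paraboloid touches, every factor behaves almost like a positive constant.

\begin{lemma}\label{lem:flat}
If $K$ is compact, there are a test family and $\eta>0$ such that $\eta I$ is subcritical.
\end{lemma}

\begin{proof}
\emph{Step 1: the test family.} By Schm\"udgen's theorem, for some $R_0$ we have
\[
R_0-\theta=\sum_i\prod_{j=1}^kq_{ij},\qquad q_{ij}\in Q\setminus\{0\}.
\]
We have inserted factors $1$ so that all products have the same length $k\ge3$. Choose an integer $M\ge1$ with $k\deg q_{ij}\le2M$ for all $i,j$. Put $N:=kM$ and $f_{ij}:=1+\theta^Mq_{ij}$. The $f_{ij}$ together with $\theta$ form a test family $f_1,\ldots,f_r$, with degrees at most $N$. Expanding the products gives
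\begin{equation}\label{eq:products}
\sum_i\prod_{j=1}^kf_{ij}=\theta^N(R_0-\theta)+h_0,\qquad\deg h_0\le2N.
\end{equation}

\emph{Step 2: products have nonnegative value.} Take $\rho=2$ and assume \eqref{eq:touch} with $S=\eta I$. The functional $\omega(h):=\ell(f^{2u}h)/\ell(f^{2u})$ belongs to $Q_{d_0}^*$, and $\omega(1)=1$. The certificates used below have degrees independent of $\xi$, and we fix $d_0$ larger than all of them.

Let $t_j:=e^{-\xi_j/2}f_j$. Then \eqref{eq:touch} reads $\omega(t^{2v})\le e^{\eta\|v\|^2}$, where negative powers make sense because $u_j\ge2$. By Cauchy-Schwarz, $\omega(t_j^2)\ge1/\omega(t_j^{-2})\ge e^{-\eta}$. Since
\[
(t_j^2-1)^2-(t_j-1)^2=(t_j-1)^2(t_j^2+2t_j)\in Q,
\]
we get $\omega((t_j-1)^2)\le e^{4\eta}-2e^{-\eta}+1=:\beta^2$. For $k$ distinct indices, say $1,\ldots,k$, telescoping and Cauchy-Schwarz give
\[
|\omega(t_1\cdots t_k)-1|\le\sum_{j=1}^k\big|\omega\big((t_j-1)\,t_1\cdots t_{j-1}\big)\big|\le k\beta e^{k\eta/2}.
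\]
Fix $\eta$ so small that the right side is at most $1$. Then $\omega$ is nonnegative on each product in \eqref{eq:products}.

\emph{Step 3: the slope is bounded.} By \eqref{eq:products} and Lemma~\ref{lem:unit}, $\omega(\theta^{N+1})\le R_1\omega(\theta^N)$ with $R_1:=R_0+\|h_0\|_1$. Since $\theta\in1+\Sigma$, the numbers $\omega(\theta^j)$ are at least $1$. Cauchy-Schwarz for the functionals $\omega(\theta^{j-1}\,\cdot)$ shows that their successive ratios are nondecreasing. Hence $\omega(\theta^N)\le R_1^N$, and
\[
e^{\xi_j-\eta}\le\omega(f_j^2)\le\|f_j^2\|_1R_1^N,\qquad j=1,\ldots,r.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:compact}
The set $K$ is compact if and only if $\gamma(g)>0$. If $0<\gamma<\gamma(g)$ and $p$ is strictly positive on $K$, then
\[
p+e^{-\gamma d^2}\theta^d\in Q_d\quad\text{for all large }d.
\]
\end{theorem}

\begin{proof}
If $K$ is compact, apply Lemma~\ref{lem:max} with the data of Lemma~\ref{lem:flat}, $\tau=\frac12$ and $\Psi(z)=\frac\eta2\|z\|^2$. Conversely, evaluating \eqref{eq:exponent} at $x\in K$ and letting $d\to\infty$ gives $\theta(x)\le R$.

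For the second statement, choose $\gamma'>\gamma$ and $R$ for which \eqref{eq:exponent} holds. Putinar's theorem for the generators $g,R-\theta$ gives $p=q+s(R-\theta)$ with $q\in Q$, $s\in\Sigma$ and, say, $\deg s\le2k$. With $\epsilon:=e^{-\gamma'(d-k)^2}$ and $d$ large,
\[
p+\epsilon\|s\|_1\theta^d=q+s\,(R-\theta+\epsilon\theta^{d-k})+\epsilon\theta^{d-k}(\|s\|_1\theta^k-s)\in Q_d,
\]
and $\epsilon\|s\|_1\le e^{-\gamma d^2}$.
\end{proof}

\begin{corollary}\label{cor:density}
Let $K$ be compact.
\begin{enumerate}
\item[(i)] If $\ell\in Q^*$ and $\liminf_d d^{-2}\log\ell(\theta^d)<\gamma(g)$, then $\ell$ is integration against a positive measure on $K$.
\item[(ii)] If $\liminf_d d^{-2}\log\|\theta^d\|_{L^2(\mu)}<\gamma(g)$, then $Q$ and $P(K)$ have the same closure in $L^2(\mu)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $\gamma>0$ strictly between the lower limit and $\gamma(g)$. Apply Theorem~\ref{thm:compact} to $p+\epsilon$, where $p\in P(K)$ and $\epsilon>0$. Let $d\to\infty$ along a subsequence realizing the lower limit, and then let $\epsilon\to0$. This proves (ii). In (i) it gives $\ell\ge0$ on $P(K)$, which by Haviland's theorem is equivalent to the conclusion.
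\end{proof}

\begin{example}
The measure $\exp(-\sum_i|x_i|^a)\,dx$ satisfies $\log\|\theta^d\|_{L^2(\mu)}=O(d\log d)$ for every $a>0$. So density holds for every description of every compact $K$, although this measure is indeterminate when $a<1$. For fixed $g$, density also holds for lognormal measures of small enough variance.
\end{example}

\begin{remark}
Schm\"udgen's solution of the moment problem needs no growth bound, but it tests $\ell$ on all $2^m$ products of the generators. The solution in \cite{L13} tests only the generators and assumes the Carleman condition. For compact $K$, Corollary~\ref{cor:density}(i) tests only the generators and allows any growth $e^{o(d^2)}$.
\end{remark}

\section{Gaussian Certificates}\label{sec:cert}

From now on $n=2$ and $g$ is given by \eqref{eq:jp}. We use the test family $f=(2x_1,2x_2)$. For $w,\nu\in\Z^2$ define the signs
\[
\chi(w):=(-1)^{w_1w_2},\qquad[w,\nu]:=(-1)^{w_1\nu_2+w_2\nu_1}.
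\]
The four generators, including $g_0$, are the polynomials
\[
g_\nu:=\chi(\nu)x^\nu+c_\nu,\qquad\nu\in\{0,1\}^2,\qquad c_{00}=0,\quad c_{10}=c_{01}=-\tfrac12,\quad c_{11}=1.
\]
For $u,v\in\Z^2$ a direct check gives
\begin{equation}\label{eq:signs}
\chi(\nu)\,\chi(u+v+\nu)=\chi(u-v)\,[u,\nu]\,[v,\nu].
\end{equation}
To a positive definite form $S$ on $\R^2$ we attach two real periodic functions of $t\in\R^2$,
\[
H_S(t):=\sum_{w\in\Z^2}e^{-S(w)+\ii t^Tw},\qquad Z_S(t):=\sum_{w\in\Z^2}\chi(w)\,e^{-S(w)+\ii t^Tw}.
\]
By Poisson summation $H_S$ is a periodized Gaussian, so $H_S>0$.

\begin{lemma}\label{lem:theta}
If $\det S>\pi^2/4$, then $\min Z_S>0$. If $\det S<\pi^2/4$, then $\min Z_S<0$.
\end{lemma}

\begin{proof}
First let $\det S=\pi^2/4$. Apply the Poisson formula
\[
\sum_{w_1\in\Z}e^{-S_{11}w_1^2+\zeta w_1}=\sqrt{\pi/S_{11}}\,\sum_{k\in\Z}e^{(\zeta+2\pi\ii k)^2/(4S_{11})},\qquad\zeta:=-2S_{12}w_2+\ii(\pi w_2+t_1).
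\]
In the variables $b:=k+t_1/(2\pi)$ and $a:=b+w_2$ we have $\zeta+2\pi\ii k=-2S_{12}(a-b)+\ii\pi(a+b)$. Multiply by $e^{-S_{22}w_2^2+\ii t_2w_2}$ and sum over $w_2$. The terms in $ab$ cancel because $\det S=\pi^2/4$, and we obtain
\[
Z_S(t)=\sqrt{\pi/S_{11}}\;\Big|\sum_{a\in\Z+t_1/(2\pi)}\exp\Big(-\frac{\pi^2+2\pi\ii S_{12}}{2S_{11}}\,a^2+\ii t_2a\Big)\Big|^2 .
\]
So $Z_S\ge0$. Moreover $Z_S(\pi,\pi)=0$, since there the terms $a$ and $-a$ cancel.

In general, $Z_{S+S'}$ is the convolution of $Z_S$ and $H_{S'}$ on the torus, and $Z_S$ has mean $1$. Hence $Z_S\ge0$ implies $Z_{\lambda S}>0$ everywhere for all $\lambda>1$. Both claims follow by comparing $S$ with its multiple of determinant $\pi^2/4$.
\end{proof}

For a Laurent series $h=\sum_{\alpha\in\Z^2}h_\alpha x^\alpha$, let $\|h\|_S:=\sum_\alpha|h_\alpha|e^{S(\alpha)}$.

\begin{lemma}\label{lem:cert}
Let $S\succ0$, $\det S<\pi^2/4$ and $\epsilon>0$. There are sums of squares $s_\nu$ of real Laurent polynomials such that
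\[
\Big\|1+\sum_{\nu\in\{0,1\}^2}\chi(\nu)x^\nu s_\nu\Big\|_S\le\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure of the cone of all sums $\sum_\nu\chi(\nu)x^\nu s_\nu$ in the Banach space defined by $\|\cdot\|_S$. We must show that $-1\in\mathcal C$. Choose $T\succ S$ with $\det T<\pi^2/4$, and $t$ with $Z_T(t)<0$. Let
\[
q_\nu:=\sum_{u\in\Z^2}[u,\nu]\,e^{\ii t^Tu-T(2u+\nu)/2}\,x^u,
\]
and let $\bar q_\nu$ have the conjugate coefficients. The map $(\nu,u,v)\mapsto(\alpha,w):=(u+v+\nu,u-v)$ is a bijection from $\{0,1\}^2\times\Z^2\times\Z^2$ onto $\Z^2\times\Z^2$, and $T(2u+\nu)+T(2v+\nu)=2T(\alpha)+2T(w)$. With \eqref{eq:signs} this gives
\[
\sum_\nu\chi(\nu)x^\nu q_\nu\bar q_\nu=\sum_{\alpha,w}\chi(\alpha)\chi(w)\,e^{-T(\alpha)-T(w)+\ii t^Tw}x^\alpha=Z_T(t)\sum_\alpha\chi(\alpha)e^{-T(\alpha)}x^\alpha .
\]
The double series converges absolutely for $\|\cdot\|_S$. It is thus the limit of the expressions obtained by truncating the $q_\nu$, and it lies in $\mathcal C$ because $q\bar q=(\operatorname{Re}q)^2+(\operatorname{Im}q)^2$. Each $\chi(\alpha)x^\alpha$ lies in $\mathcal C$ as well. Adding $|Z_T(t)|\sum_{\alpha\ne0}\chi(\alpha)e^{-T(\alpha)}x^\alpha$ leaves the negative constant $Z_T(t)$.
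\end{proof}

\begin{lemma}\label{lem:sub}
Every positive definite form with determinant less than $4\pi^2$ is subcritical.
\end{lemma}

\begin{proof}
Write the form as $v\mapsto S(2v)$, so that $\det S<\pi^2/4$. Let $B:=\max_{\nu\in\{0,1\}^2}e^{S(\nu)}$. By Lemma~\ref{lem:cert} there is $h_0=1+\sum_\nu\chi(\nu)x^\nu s_\nu$ with $\|h_0\|_S\le1/(2B)$. Choose $\rho$ such that $x^{2\rho\one}s_\nu\in\Sigma$ and all exponents of $s_\nu$ and $x^\nu s_\nu$ lie in the box $J:=[1-2\rho,2\rho-1]^2$. Then choose $d_0$ large. Assume \eqref{eq:touch}, and define
\[
\omega(h):=\ell\big(f^{2u}\,h(e^{-\xi_1/2}f_1,\,e^{-\xi_2/2}f_2)\big)\big/\ell(f^{2u})
\]
for Laurent polynomials $h$ with exponents in $[-2\rho,2\rho]^2$. Then $\omega(1)=1$ and $\omega(x^{2v})\le e^{S(2v)}$. For $\alpha\in J$, take $\nu\in\{0,1\}^2$ congruent to $\alpha$ modulo $2$. By Cauchy-Schwarz,
\[
\omega(x^\alpha)^2\le\omega(x^{\alpha+\nu})\,\omega(x^{\alpha-\nu})\le e^{2S(\alpha)+2S(\nu)}.
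\]
So $|\omega(h)|\le B\|h\|_S$ when the exponents of $h$ lie in $J$.

Since $1,f_1,f_2\in Q$, we have $\omega(x^\nu s_\nu)\ge0$ for $\nu\ne(1,1)$. Since $4-f_1f_2\in Q$, we have $\omega(x_1x_2s_{11})\le4e^{-(\xi_1+\xi_2)/2}\omega(s_{11})$. Therefore
\[
\tfrac12\ge\omega(h_0)\ge1-4B\|s_{11}\|_S\,e^{-(\xi_1+\xi_2)/2},
\]
which bounds $\xi_1+\xi_2$ from above.
\end{proof}

Lemma~\ref{lem:sub} is a discrete viscosity form of the Monge-Amp\`ere inequality $\det\nabla^2\psi\ge\pi^2$ for $\psi(\alpha)=\log\ell(x^\alpha)$, with $\alpha$ even, valid where the slope of $\psi$ is large. The next section gives a converse.

\section{Gaussian Pseudo-Moments}\label{sec:pseudo}

\begin{lemma}\label{lem:pseudo}
Let $p\in\R[x]\setminus Q$, and let $\mathcal S$ be a compact set of positive definite forms with determinants greater than $\pi^2/4$. There are $D,\delta,C>0$ with the following property. Let $d\in\N\cup\{\infty\}$ with $d\ge D$. Let $\psi$ be smooth on $\Omega:=\{z\in\R^2_+:|z|\le2d\}$ and nondecreasing in each variable, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Suppose that $\frac12\nabla^2\psi$ is $\delta$-Lipschitz and takes values in $\mathcal S$. Then there is $\ell\in Q_d^*$ such that
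\[
\ell(p)\le-1,\qquad|\ell(x^\alpha)|\le C^{1+|\alpha|}e^{\psi(\alpha)}\quad\forall\alpha\in\N^2\cap\Omega.
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $p$ and $\mathcal S$.

\emph{Step 1: almost Toeplitz matrices.} Fix $\nu\in\{0,1\}^2$. For $u,v\in\N^2$ with $2u+\nu,2v+\nu\in\Omega$, let
\[
A_{uv}:=\chi(u-v)e^{-F(u,v)},\qquad F(u,v):=\tfrac12\psi(2u+\nu)+\tfrac12\psi(2v+\nu)-\psi(u+v+\nu).
\]
We claim that for $\delta$ small there is $\kappa\in(0,1)$ such that, for all finitely supported real vectors $y$,
\begin{equation}\label{eq:garding}
\kappa\|y\|^2\le y^TAy\le\kappa^{-1}\|y\|^2.
\end{equation}
By Taylor's formula, $F(u,v)$ is an average of $S(u-v)$ over the forms $S=\frac12\nabla^2\psi(z)$, with $z$ on the segment from $2u+\nu$ to $2v+\nu$. Hence $|A_{uv}|\le e^{-c\|u-v\|^2}$ for some $c>0$. The absolute row sums are bounded, which gives the upper bound.

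For the lower bound, let $J$ run over the translates of $\{1,\ldots,N\}^2$ in $\Z^2$, and let $y_J$ be the restriction of $y$ to $J$. The number of boxes containing both $u$ and $v$ lies between $N^2(1-|u-v|/N)$ and $N^2$. Bounding row sums again,
\[
\|y\|^2=N^{-2}\sum_J\|y_J\|^2,\qquad y^TAy=N^{-2}\sum_Jy_J^TAy_J+O(1/N)\|y\|^2.
\]
On each box, $F(u,v)=S(u-v)+O(\delta N^3)$ for a single $S\in\mathcal S$. There $A$ differs by $O(\delta N^5)$ in norm from the Toeplitz matrix with symbol $Z_S$. By Lemma~\ref{lem:theta} and compactness, $Z_S\ge\kappa_0>0$ for all $S\in\mathcal S$. So $y^TAy\ge(\kappa_0-O(1/N)-O(\delta N^5))\|y\|^2$. Choosing $N$ large and then $\delta$ small proves \eqref{eq:garding}.

\emph{Step 2: high degrees.} Let $D:=\max(1,\deg p)$. For $\Lambda\ge\kappa^{-2}$, define
\[
M(\alpha):=\Lambda^{|\alpha|-2D-1/2}e^{\psi(\alpha)},\qquad\ell_1(x^\alpha):=\chi(\alpha)M(\alpha).
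\]
Let $q=\sum_uq_ux^u$ with $\deg(g_\nu q^2)\le2d$. By \eqref{eq:signs}, $\ell_1(\chi(\nu)x^\nu q^2)=y^TAy$ with $y_u:=[u,\nu]q_uM(2u+\nu)^{1/2}$. For $\nu\ne0$, inequality \eqref{eq:garding} for the class $(0,0)$ and the monotonicity of $\psi$ give
\[
0\le\ell_1(q^2)\le\kappa^{-1}\sum_uq_u^2M(2u)\le(\kappa\Lambda)^{-1}\|y\|^2\le\kappa\|y\|^2.
\]
Recall that $c_\nu\ge-\frac12$ and $\psi\ge0$. For all four generators we obtain
\begin{equation}\label{eq:high}
\ell_1(g_\nu q^2)\ge\frac\kappa2\|y\|^2\ge\frac\kappa2\Lambda^{1/2}\sum_{|2u+\nu|>2D}q_u^2 .
\end{equation}
Moreover $\psi(\alpha)\le\max_{S\in\mathcal S}S(\alpha)$, so $\ell_1(p)=O(\Lambda^{-1/2})$.

\emph{Step 3: low degrees.} Since $K$ has interior points, $\int_Kg_\nu q^2\,dx>0$ for $q\ne0$. It follows that bounded subsets of $Q_D$ have bounded Gram matrices, so $Q_D$ is closed. As $p\notin Q_D$, there is $\ell_0\in Q_D^*$ with $\ell_0(p)<-2$. Adding a small multiple of the Lebesgue measure on $K$, we may assume that $\ell_0(g_\nu q^2)>0$ whenever $q\ne0$ and $\deg(g_\nu q^2)\le2D$.

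Extend $\ell_0$ by zero to the monomials of degree greater than $2D$. The matrix of the form $q\mapsto\ell_0(g_\nu q^2)$ has finitely many nonzero entries, and its block $|2u+\nu|\le2D$ is positive definite. Taking a Schur complement gives
\[
\ell_0(g_\nu q^2)\ge-C_0\sum_{|2u+\nu|>2D}q_u^2
\]
for a constant $C_0$. By \eqref{eq:high}, $\ell:=\ell_0+\ell_1$ has the required properties for a large enough constant $\Lambda$.
\end{proof}

\begin{remark}
The factorization in Lemma~\ref{lem:theta} is known in time-frequency analysis, where the zero of $Z_S$ is that of the Zak transform of a Gaussian \cite[Ch.~8]{G01}. The model for $\ell_1$ is the pair of positive operators $e^{aX}$, $e^{bP}$, where $X,P$ are position and momentum and $ab=2\pi$. They commute on a dense domain without commuting strongly, see Fuglede \cite{F82}. Their joint moments in the Gaussian ground state are $\chi(\alpha)e^{S(\alpha)}$ with $S=\frac14\operatorname{diag}(a^2,b^2)$, and $\det S=\pi^2/4$. Step 1 is a standard localization argument. For earlier explicit, rapidly growing positive semidefinite sequences without representing measure, see \cite{B04}.
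\end{remark}

\section{Critical Variance}\label{sec:variance}

\begin{lemma}\label{lem:marginal}
Let $\sigma_1,\sigma_2>0$ with $\sigma_1\sigma_2<\pi/2$. If $\ell\in Q^*$ and $\ell(x_i^{2k})=O(e^{4\sigma_i^2k^2})$ for $i=1,2$, then $\ell$ is integration against a positive measure on $K$.
\end{lemma}

\begin{proof}
If $\ell(1)=0$ then $\ell=0$ by Cauchy-Schwarz, so assume $\ell(1)=1$. The function $\phi(u):=\log\ell(f^{2u})$ on $\N^2$ is nonnegative and nondecreasing. By Cauchy-Schwarz it is convex along arithmetic progressions. Since $\ell(\theta^d)\le3^de^{\phi(d,d)}$, Corollary~\ref{cor:density}(i) applies if $\phi(u)=o(\|u\|^2)$. Suppose that this fails.

\emph{Step 1: mixed moments.} Choose $2\sigma_i<b_i<a_i$ with $a_1a_2<2\pi$, such that $b_1k_1=b_2k_2$ for some positive integers $k_1,k_2$. Given $u$, let $j_i:=\lceil u_i/k_i\rceil$ and $j:=j_1+j_2$. The point $(j_1k_1,j_2k_2)$ dominates $u$, and it lies on the progression with step $(-k_1,k_2)$ from $(jk_1,0)$ to $(0,jk_2)$. Hence
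\begin{equation}\label{eq:mixed}
\phi(u)\le\max\{\phi(jk_1,0),\phi(0,jk_2)\}\le(b_1u_1+b_2u_2)^2+O(1+\|u\|).
\end{equation}

\emph{Step 2: a form touching at infinity.} For $\lambda\in\R$ let
\[
T_\lambda(u):=a_1^2u_1^2+2\lambda u_1u_2+a_2^2u_2^2,\qquad L(\lambda):=\limsup_{\|u\|\to\infty}\frac{\phi(u)-T_\lambda(u)}{\|u\|^2}.
\]
The function $L$ is finite and Lipschitz, and $L(b_1b_2)<0$ by \eqref{eq:mixed}. Every $u\neq 0$ is dominated by a lattice point $u'$ with $\|u'\|=O(\|u\|)$ and $a_1u_1'-a_2u_2'=O(1)$. Since $\phi$ is nondecreasing and is not $o(\|u\|^2)$, this gives $L(-a_1a_2)>0$. So $L(\lambda)=0$ for some $\lambda\in(-a_1a_2,b_1b_2)$. The form $T:=T_\lambda$ is positive definite with $\det T<4\pi^2$. By Lemma~\ref{lem:sub}, $S:=T+\eta I$ is subcritical for some $\eta>0$.

\emph{Step 3: contradiction.} Let $w$ tend to infinity along a sequence with $\phi(w)-T(w)=o(\|w\|^2)$. By \eqref{eq:mixed},
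\[
(a_1^2-b_1^2)w_1^2+(a_2^2-b_2^2)w_2^2\le2(b_1b_2-\lambda)w_1w_2+o(\|w\|^2),
\]
so $w_1$ and $w_2$ are eventually at least a fixed positive multiple of $\|w\|$. Let $u$ maximize $\phi(u)-T(u)-\eta\|u-w\|^2$ on $\N^2$. Since $L(\lambda)=0$, the maximum exists, and for each $\epsilon>0$ comparison with $w$ gives
\[
\eta\|u-w\|^2\le\epsilon\|u\|^2+C_\epsilon+o(\|w\|^2).
\]
Hence $\|u-w\|=o(\|w\|)$, and both coordinates of $u$ tend to infinity. Maximality gives \eqref{eq:touch} with $\xi=2Tu+2\eta(u-w)$. As $\xi^Tu=2T(u)+o(\|u\|^2)$, we have $\max(\xi_1,\xi_2)\to\infty$. On the other hand, \eqref{eq:touch} for the unit vectors and the monotonicity of $\phi$ give $\xi_i\ge-S_{ii}$. So $\xi_1+\xi_2\to\infty$, contradicting the subcriticality of $S$.
\end{proof}

The \emph{lognormal measure} with parameters $\sigma_1,\sigma_2>0$ is the law of $(e^{\sigma_1N_1},e^{\sigma_2N_2})$, where $N_1,N_2$ are independent standard Gaussians. Its moments are $e^{T(\alpha)/2}$ with $T:=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$. It is indeterminate for all values of the parameters.

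\begin{theorem}\label{thm:variance}
Let $g$ be given by \eqref{eq:jp} and let $\mu$ be the lognormal measure with parameters $\sigma_1,\sigma_2$.
\begin{enumerate}
\item[(i)] If $\sigma_1\sigma_2<\pi/2$, then $Q$ and $P(K)$ have the same closure in $L^2(\mu)$. The same holds for every measure $\mu$ with $\int x_i^{2k}d\mu=O(e^{2\sigma_i^2k^2})$, $i=1,2$.
\item[(ii)] If $\sigma_1\sigma_2>\pi/2$, then $Q$ is closed in $\R[x]$ for the $L^2(\mu)$ norm. In particular, no polynomial $R-x^Tx$ is a limit of elements of $Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $p\in P(K)$ is not in the closure of $Q$. By separation there is $h\in L^2(\mu)$ such that $\ell(q):=\int qh\,d\mu$ belongs to $Q^*$ and $\ell(p)<0$. We have $\ell(x_i^{2k})\le\|h\|_{L^2(\mu)}(\int x_i^{4k}d\mu)^{1/2}=O(e^{4\sigma_i^2k^2})$. Lemma~\ref{lem:marginal} then gives $\ell(p)\ge0$, a contradiction.

(ii) Since $\frac12T(\alpha+\beta)=T(\alpha)+T(\beta)-\frac12T(\alpha-\beta)$, the Gram matrix of the monomials $e^{-T(\alpha)}x^\alpha$ is Toeplitz with symbol $H_{T/2}>0$. So every polynomial $h$ satisfies
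\[
\|h\|_{L^2(\mu)}^2\ge(\min H_{T/2})\sum_\alpha h_\alpha^2e^{2T(\alpha)}.
\]
Let $p\notin Q$. Choose $\tau\in(0,1)$ with $\det(\tau T)>\pi^2/4$, and apply Lemma~\ref{lem:pseudo} with $d=\infty$ and $\psi=\tau T$. The resulting $\ell\in Q^*$ satisfies $\sum_\alpha\ell(x^\alpha)^2e^{-2T(\alpha)}<\infty$. It is therefore continuous for the $L^2(\mu)$ norm, and it separates $p$ from $Q$.
\end{proof}

\begin{remark}
Part (ii) shows that $d^2$ cannot be replaced by a sequence of larger order in Theorem~\ref{thm:compact} or Corollary~\ref{cor:density}. We do not settle the case $\sigma_1\sigma_2=\pi/2$. Note also that not every non-Archimedean module has a threshold: there is one with compact $K$ for which every functional in $Q^*$ comes from a measure on $K$ \cite[Ex.~3.7]{CMN11}.
\end{remark}

\section{Exact Exponent}\label{sec:exact}

At a finite degree the best $\psi$ is no longer quadratic. It solves a Dirichlet problem for the Monge-Amp\`ere equation. Let $G:=\sum_{k\ge0}(-1)^k/(2k+1)^2$ be Catalan's constant.

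\begin{lemma}\label{lem:ma}
There is a continuous convex function $U$ on $\{z\in\R^2:|z|\le1\}$, even in each variable and smooth in the interior, such that
\[
U(0)=0,\qquad\det\nabla^2U=\pi^2\ \text{ for }|z|<1,\qquad U=4G/\pi\ \text{ for }|z|=1.
\]
\end{lemma}

\begin{proof}
On the square $|s|,|t|<\pi/2$, let $W:=(1-\sin^2s\sin^2t)^{1/2}$ and consider the differential form
\[
\arsinh(\tan s\cos t)\,ds+\arsinh(\tan t\cos s)\,dt .
\]
It is closed, since both cross derivatives equal $-\sin s\sin t/W$. Its primitive
\[
V(s,t):=\int_0^t\arsinh(\tan a)\,da+\int_0^s\arsinh(\tan a\cos t)\,da
\]
inherits its symmetries, so $V$ is even in each variable and $V(s,t)=V(t,s)$. Moreover
\[
\nabla^2V=\frac1W\begin{pmatrix}\cos t/\cos s&-\sin s\sin t\\-\sin s\sin t&\cos s/\cos t\end{pmatrix}
\]
is positive definite with determinant $1$. By dominated convergence, $V$ extends continuously to the closed square. On the side $t=\pi/2$, and by symmetry on the whole boundary, it equals
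\[
\int_0^{\pi/2}\arsinh(\tan a)\,da=\int_0^\infty\frac{b\,db}{\cosh b}=2G.
\]
Take $U(z):=\frac2\pi V\big(\frac\pi2(z_1+z_2),\frac\pi2(z_1-z_2)\big)$.
\end{proof}

This function is known. Up to normalization it is the surface tension of domino tilings \cite{CKP01}, and its Monge-Amp\`ere equation appears in \cite{KOS06}.

\begin{assumption}\label{ass:mu}
The measure $\mu$ dominates a positive multiple of the Lebesgue measure on $K$, and $\log\|\theta^d\|_{L^2(\mu)}=o(d^2)$.
\end{assumption}

This holds for Gaussian measures, and for the arcsine measure on $[\frac12,2]^2$ used in \cite[Sec.~6.4]{H25}.

\begin{theorem}\label{thm:exact}
For $g$ given by \eqref{eq:jp},
\[
\gamma(g)=\frac{16G}{\pi}\approx4.665 .
\]
Under Assumption~\ref{ass:mu}, every polynomial $p$ strictly positive on $K$ either belongs to $Q$ or satisfies
\[
\lim_{d\to\infty}\frac1{d^2}\log\dist_{L^2(\mu)}(p,Q_d)=-\frac{16G}\pi .
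\]
\end{theorem}

\begin{proof}
Let $\Gamma:=16G/\pi$ and $0<\tau<1$.

\emph{Certificates.} On $\Delta=\{|z|\le\tau\}$, the function $\Psi:=4\tau U$ satisfies $\det(\frac12\nabla^2\Psi)=4\tau^2\pi^2<4\pi^2$. By Lemmas~\ref{lem:sub} and \ref{lem:max}, $\gamma(g)\ge4\tau\min_{|z|=\tau}U$. Letting $\tau\to1$ gives $\gamma(g)\ge\Gamma$. By Theorem~\ref{thm:compact}, for each $\gamma\in(0,\Gamma)$ and $d$ large,
\[
\dist_{L^2(\mu)}(p,Q_d)\le e^{-\gamma d^2}\|\theta^d\|_{L^2(\mu)}=e^{-\gamma d^2+o(d^2)}.
\]

\emph{Pseudo-moments.} Let $p$ be any polynomial outside $Q$, and let $\psi(z):=4d^2\tau^{-3}U(\tau z/(2d))$ on $\Omega$. Since $U$ is convex and even in each variable, $\psi$ is nondecreasing, $\nabla\psi(0)=0$ and $0=\psi(0)\le\psi\le\tau^{-3}\Gamma d^2$. The map $\frac12\nabla^2\psi$ is $O(1/d)$-Lipschitz. Its values lie in the compact set $\{\frac1{2\tau}\nabla^2U(z):|z|\le\tau\}$ of forms with determinant $\pi^2/(4\tau^2)$. For large $d$, Lemma~\ref{lem:pseudo} gives $\ell\in Q_d^*$ with $\ell(p)\le-1$, and hence
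\begin{equation}\label{eq:lower}
1\le\ell(q-p)\le e^{\tau^{-3}\Gamma d^2+O(d)}\,\|q-p\|_1\qquad\forall q\in Q_d.
\end{equation}
Suppose that \eqref{eq:exponent} holds. Since $Q$ is not Archimedean, we may take $p=R-\theta$ and $q=p+e^{-\gamma d^2}\theta^d$ in \eqref{eq:lower}. This gives $\gamma\le\tau^{-3}\Gamma$, and so $\gamma(g)\le\Gamma$.

Finally, the orthonormal Legendre polynomials of degree at most $2d$ on a square contained in $K$ have coefficients of size $e^{O(d)}$. So $\|h\|_1\le e^{O(d)}\|h\|_{L^2(\mu)}$ on $\R[x]_{2d}$, and \eqref{eq:lower} gives $\dist_{L^2(\mu)}(p,Q_d)\ge e^{-\tau^{-3}\Gamma d^2-O(d)}$. Let $\tau\to1$.
\end{proof}

\section{The Regularized Hierarchy}\label{sec:hier}

To approximate $p^*:=\min_Kp$, the regularized hierarchy of \cite[Sec.~5]{H25} computes
\[
v_d^*(\varepsilon_d):=\sup\{v:\ \|p-v-q\|_{L^2(\mu)}\le\varepsilon_d\ \text{ for some }q\in Q_d\}.
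\]
We can now say how fast $\varepsilon_d$ may decrease on the benchmark of \cite[Sec.~6.4]{H25}.

\begin{corollary}\label{cor:hier}
Let $g$ be given by \eqref{eq:jp} and $p=\frac{17}4-x^Tx$, so that $p^*=0$. Under Assumption~\ref{ass:mu},
\[
\lim_{d\to\infty}v_d^*(e^{-\gamma d^2})=\begin{cases}0&\text{if }0<\gamma<16G/\pi,\\-\infty&\text{if }\gamma>16G/\pi.\end{cases}
\]
\end{corollary}

\begin{proof}
If $v$ is feasible, so is every smaller number. If $v>0$, then $p-v$ is negative on a subset of $K$ of positive area. Its distance to $Q$ is then positive, and $v$ is infeasible for large $d$. If $v<0$, then $p-v$ is strictly positive on $K$ and does not belong to $Q$. By Theorem~\ref{thm:exact}, $v$ is feasible for all large $d$ in the first case, and infeasible for all large $d$ in the second.
\end{proof}

\begin{remark}
Convergence is stated in \cite[Thm.~7]{H25} for every sequence $\varepsilon_d\downarrow0$. Corollary~\ref{cor:hier} with Gaussian $\mu$ shows that a lower bound on $\varepsilon_d$ has to be added. Theorem~\ref{thm:compact} shows that on compact sets this restriction is mild. Indeed, for any $g$ with compact $K$ and any $\mu$ with $\log\|\theta^d\|_{L^2(\mu)}=o(d^2)$, it gives $\liminf_dv_d^*(\varepsilon_d)\ge p^*$ as soon as $\varepsilon_d\ge e^{-\gamma d^2}$ for some $\gamma<\gamma(g)$.
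\end{remark}

\end{document}
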